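\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{{\mathrm e}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tO}{\tilde O_P}
\newcommand{\bX}{{\mathbf X}}

\begin{document}

\title{Minimax rates for the tail index of subordinated\\ long memory Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kulik and Soulier showed that long memory does not slow down tail index estimation in stochastic volatility models, and asked whether the same is true for subordinated Gaussian sequences. We answer by computing the exact minimax rate, for every Hurst parameter $H\in(1/2,1)$ and every second order index $\beta>0$. The i.i.d. rate $r_n=n^{-\beta/(2\beta+1)}$ is unattainable when $H>(1+\beta)/(1+2\beta)$. For arbitrary transformations the best rate is then $n^{H-1}/\sqrt{\log n}$. For increasing transformations the Hill estimator is still no faster than this, whatever the number of extremes, but the best rate is $r_n\log n$ up to a second critical value of $H$, and $r_n\log^3n$ beyond it. The minimax rates for extreme quantiles follow.
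\end{abstract}

\section{Introduction}

This article determines how accurately the tail index of a time series can be estimated when the series is driven by a long memory Gaussian sequence. For independent data the answer is classical. If the marginal quantile function satisfies $F^\leftarrow(1-p)=Cp^{-\gamma}(1+O(p^\beta))$ as $p\to0$, the best attainable rate for $\gamma$ is
\[
 r_n=n^{-b},\qquad b=\frac{\beta}{2\beta+1},
\]
and the Hill estimator attains it; see \cite{HW}, \cite{D98}, \cite{D01}, \cite{No}.

Let $\{X_i,\ i\in\mathbb Z\}$ be a stationary standard Gaussian sequence with Hurst parameter $H\in(1/2,1)$, so that its sample mean $\bar X_n$ is of order
\[
 \delta_n=n^{H-1}.
\]
Let $\{Z_i\}$ be an i.i.d. sequence independent of $\{X_i\}$. We observe
\begin{equation}\label{eq:model}
 Y_i=G(X_i,Z_i),\qquad 1\le i\le n,
\end{equation}
where the function $G$ is unknown. When $G$ does not involve $Z_i$, the sequence $\{Y_i\}$ is called subordinated.

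Kulik and Soulier \cite{KS} studied the stochastic volatility model $G(x,z)=\sigma(x)z$, in which the heavy tail comes from the noise. They found that the long memory term disappears from the tail empirical process once the level is taken to be an order statistic. As a result, the Hill estimator obeys the same central limit theorem as for i.i.d. data, for every $H$. They left open whether this extends to subordinated Gaussian sequences with infinite variance. Behind this lies a more basic question: when long memory does affect an estimator of the tail, is the information really lost, or is the estimator at fault?

We show that both situations occur. Define
\[
 H_1=1-b=\frac{1+\beta}{1+2\beta},\qquad H_2=1-\frac b2 .
\]
Theorems \ref{thm:general} and \ref{thm:monotone} give the following minimax rates, with matching upper and lower bounds in each entry.
\[
\begin{array}{l|cccc}
 & H<H_1 & H=H_1 & H_1<H\le H_2 & H>H_2\\ \hline
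 \rule{0pt}{24pt}G\text{ arbitrary} & r_n & r_n\dfrac{\sqrt{\log n}}{\log\log n} & \dfrac{n^{H-1}}{\sqrt{\log n}} & \dfrac{n^{H-1}}{\sqrt{\log n}}\\
 \rule{0pt}{22pt}G=G(x)\text{ increasing} & r_n & r_n & r_n\log n & r_n\log^3n
\end{array}
\]
The number $H_1$ already appears in \cite{KS}, as the value above which long memory can be seen at deterministic levels. The first row says that, without the product structure, no method removes the effect above this value.

The second row concerns the Gaussian copula model, which is the usual way to combine long memory with a prescribed marginal law. Random levels do not remove long memory here either. Proposition \ref{prop:hill} shows that the error of the Hill estimator is at least of order $\delta_n/\sqrt{\log n}$ for every choice of the number of extremes, even when the marginal law is exactly Pareto. Yet the i.i.d. exponent is attainable for all $H<1$. The reason is that the ranks determine the unobserved Gaussian path up to a location and a scale. These two numbers can be found from the lower order terms of the Gaussian tail, at the cost of a factor $\log n$ for the location and a further $\log^2n$ for the scale. The estimators are constructed in Section \ref{sec:estimators}, and extreme quantiles are treated in Section \ref{sec:quantiles}.

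The theory of \cite{KS} has been extended to models with leverage in \cite{BIK} and to change-point problems in \cite{BGK}; see also \cite[Chapter 16]{KSbook}. For subordinated Gaussian sequences, maxima and point processes of exceedances are studied in \cite{SH} and \cite{BD}, and long memory leaves no trace at those levels. The closest work at intermediate levels is that of Scheffel, Oesting and Stupfler \cite{SOS1}, \cite{SOS2}. They obtain long memory limits for peaks-over-threshold statistics of linear processes, including Gaussian ones in \cite{SOS1}, under a growth restriction on the threshold. Proposition \ref{prop:hill}(ii) is a result of the same kind. All these papers analyse particular statistics. We are not aware of an earlier minimax lower bound for the tail index which reflects long memory.

Several of our tools are standard. We use Hermite expansions of the empirical process as in \cite{DT} and \cite{HH}; their interpretation as a random distortion of the Gaussian law is also central in \cite{Ef}. We invert them in the manner of Cornish and Fisher \cite{CF}. The lower bounds combine the two-point construction of \cite{HW} with perturbations of the Gaussian sequence at low frequencies, a device used for the memory parameter in \cite{GRS}.

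\section{Results}

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $\bar\Phi=1-\Phi$ and $\Lambda=-\log\bar\Phi$. Spectral densities are normalised by $\rho_j=\E[X_0X_j]=(2\pi)^{-1}\int_{-\pi}^\pi\e^{\ii j\omega}f(\omega)\dd\omega$. Let $f_H$ be the spectral density of fractional Gaussian noise with unit variance, so that $f_H(\omega)\asymp|\omega|^{1-2H}$ on $[-\pi,\pi]$. We fix $H\in(1/2,1)$, $K>1$, $\beta>0$, $A>0$ and a compact interval $\Gamma\subset(0,\infty)$ with nonempty interior.

\paragraph{Assumption (LM)} The sequence $\{X_i\}$ is stationary and Gaussian, with mean zero, unit variance and a spectral density $f$ such that $K^{-1}f_H\le f\le Kf_H$.

\paragraph{Assumption (SO)} The variable $Y_1$ is positive and has a continuous distribution function $F$. For some $c_F\in\R$ and $\gamma_F\in\Gamma$, the function $h_F(t)=\log F^\leftarrow(1-\e^{-t})$ satisfies
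\[
 |h_F(t)-c_F-\gamma_Ft|\le A\e^{-\beta t},\qquad t\ge1 .
\]

This is the Hall--Welsh condition in quantile form. The variance of $Y_1$ is infinite if $\Gamma\subset(1/2,\infty)$.

The \emph{general model} $\mathcal G$ consists of all laws of sequences (\ref{eq:model}), with $G$ measurable, for which (LM) and (SO) hold. The \emph{monotone model} $\mathcal M\subset\mathcal G$ consists of those for which $Y_i=F^\leftarrow(\Phi(X_i))$, that is,
\begin{equation}\label{eq:monotone}
 \log Y_i=h_F(\Lambda(X_i)).
\end{equation}
We write $\mathcal G_f$ and $\mathcal M_f$ for the submodels in which the spectral density is a given $f$ satisfying (LM).

\subsection{Random levels}

Let $Y_{1:n}\le\dots\le Y_{n:n}$ be the order statistics and let $T(y)=(1+y)^{-1/\gamma_F}$. The tail empirical process with random levels and the Hill estimator are
\[
 \hat e_n^*(y)=\frac1k\sum_{i=1}^n1_{\{Y_i>Y_{n-k:n}(1+y)\}}-T(y),\qquad
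 \hat\gamma^{\rm Hill}_k=\frac1k\sum_{i=1}^k\log\frac{Y_{n+1-i:n}}{Y_{n-k:n}} .
\]
For these two statistics the question of \cite{KS} has a negative answer.

\begin{prop}\label{prop:hill}
Consider a fixed law in $\mathcal M$.
\begin{enumerate}[(i)]
\item Assume that $h_F(t)=\gamma_Ft$. There exists $c>0$ such that, for every sequence $k=k_n$ with $1\le k<n$,
\[
 \liminf_{n\to\infty}\pr\left(|\hat\gamma^{\rm Hill}_k-\gamma_F|>\frac{c\,\delta_n}{\sqrt{\log n}}\right)\ge\frac13 .
\]
The same bound holds with $\sup_{0\le y\le1}|\hat e_n^*(y)|$ in place of $|\hat\gamma^{\rm Hill}_k-\gamma_F|$.
\item Let $k=\lfloor n^\nu\rfloor$ with $2(1-H)<\nu<1-(1-H)/\beta$. Then, uniformly for $y$ in compact subsets of $[0,\infty)$,
\begin{align*}
 \sqrt{2\log(n/k)}\;\hat e_n^*(y)&=-\bar X_n\,T(y)\log T(y)+o_P(\delta_n),\\
 \sqrt{2\log(n/k)}\;(\hat\gamma^{\rm Hill}_k-\gamma_F)&=\gamma_F\bar X_n+o_P(\delta_n).
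\end{align*}
\end{enumerate}
\end{prop}

The range of $\nu$ in (ii) is nonempty exactly when $H>H_1$.

\subsection{Tail index estimation}

We call $\psi_n$ the \emph{minimax rate} for a real parameter $\theta$ in a model $\mathcal P$ if the following two conditions hold. First, some estimators $\hat\theta_n$ based on $Y_1,\dots,Y_n$ satisfy
\[
 \lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\pr\in\mathcal P}\pr(|\hat\theta_n-\theta|>C\psi_n)=0 .
\]
Second, there exists $c>0$ such that, the infimum being over all estimators,
\[
 \liminf_{n\to\infty}\inf_{\tilde\theta_n}\sup_{\pr\in\mathcal P}\pr(|\tilde\theta_n-\theta|>c\psi_n)\ge\frac13 .
\]
The next two theorems are the main results.

\begin{thm}\label{thm:general}
In $\mathcal G$, and in each $\mathcal G_f$, the minimax rate for $\gamma_F$ is
\[
 \psi_n=\begin{cases}
 r_n&\text{if }H<H_1,\\
 r_n\sqrt{\log n}/\log\log n&\text{if }H=H_1,\\
 n^{H-1}/\sqrt{\log n}&\text{if }H>H_1 .
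 \end{cases}
\]
The rate is unchanged if the model is restricted to subordinated sequences $Y_i=G(X_i)$.
\end{thm}

\begin{thm}\label{thm:monotone}
In $\mathcal M$, the minimax rate for $\gamma_F$ is
\[
 \psi_n=\begin{cases}
 r_n&\text{if }H\le H_1,\\
 r_n\log n&\text{if }H_1<H\le H_2,\\
 r_n\log^3n&\text{if }H>H_2 .
 \end{cases}
\]
In each $\mathcal M_f$, it is $r_n$ if $H\le H_1$ and $r_n\log n$ if $H>H_1$.
\end{thm}

\subsubsection*{Remarks}
\begin{enumerate}[-]
\item The upper bounds use only the inequality $f\le Kf_H$. They therefore cover weaker dependence as well, including all bounded spectral densities.
\item Knowledge of the covariance does not change the rate in the general model. In the monotone model it saves a factor $\log^2n$ when $H>H_2$, and knowledge of $\rho_1$ is enough for this.
\item The theorems concern rates. We do not study optimal constants or adaptation to $\beta$, and the logarithmic factors can be large at moderate sample sizes.
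\end{enumerate}

\paragraph{Example} Let $\beta=1$, so that $r_n=n^{-1/3}$, $H_1=2/3$ and $H_2=5/6$. For $H=0.9$, the best rate in $\mathcal G$ is $n^{-1/10}/\sqrt{\log n}$. In $\mathcal M$ the Hill estimator cannot improve on this, while the best rate is $n^{-1/3}\log^3n$.

\subsection{Construction of the estimators}\label{sec:estimators}

Each procedure below produces an estimator $(\hat c,\hat\gamma)$ of $(c_F,\gamma_F)$.

\paragraph{The general model} Put $d_n=\max(\delta_n\sqrt{\log n},\,2r_n)$ and define $t_1<t_2$ by
\begin{equation}\label{eq:levels}
 \e^{-\beta t_1}=d_n=(n\e^{-t_2})^{-1/2},\qquad\text{so that}\quad t_2-t_1=b^{-1}\log(d_n/r_n).
\end{equation}
In all three cases of Theorem \ref{thm:general}, $\psi_n\asymp d_n/(t_2-t_1)$. Let $\hat h(t)=\log Y_{n+1-\lceil n\e^{-t}\rceil:n}$, and let $t\mapsto\hat c+\hat\gamma t$ be the line which agrees with $\hat h$ at $t_1$ and $t_2$. Slopes between widely separated order statistics go back to \cite{dHR}.

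\paragraph{The monotone model} Put
\[
 M=\left\lfloor\frac1{2-2H}\right\rfloor,\qquad z_j=\Phi^{-1}\left(\frac j{n+1}\right),
\]
and define the normal scores by $N_i=z_j$ if $Y_i=Y_{j:n}$. Fix an integer $D\ge M$. Let $\hat Q$ minimise
\begin{equation}\label{eq:J}
 J(P)=\frac1{2n}\sum_{i=1}^{n-1}\{P(N_{i+1})-P(N_i)\}^2-\frac1n\sum_{i=1}^n\log P'(N_i)
\end{equation}
among the polynomials $P$ of degree at most $D$ such that $P(0)=0$ and $P'(z_j)>0$ for all $j$. This is a Box--Cox criterion \cite{BC}, applied to increments. For $n>D$ the quadratic part is positive definite, so $J$ is strictly convex and has a unique minimiser.

Next, put $k=\lceil r_n^{-2}\rceil$ and $v_l=z_{n+1-lk}$, $l=1,\dots,4$. Let $(\hat c,\hat\gamma,\hat a,\hat s)$ be a measurable minimiser of
\begin{equation}\label{eq:fit}
 \max_{1\le l\le4}\left|\log Y_{n+1-lk:n}-c-\gamma\Lambda(ax_l+s)\right|
\end{equation}
over $c\in\R$, $\gamma\in\Gamma$ and admissible $(a,s)$. The points $x_l$ and the admissible values are as follows, with $\sigma^2=2(1-\rho_1)$.
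\[
\begin{array}{clll}
 \text{(a)}&\mathcal M,\ H\le H_1: & x_l=v_l, & a=1,\ s=0;\\
 \text{(b)}&\mathcal M,\ H\le H_2: & x_l=v_l, & a=1,\ |s|\le1;\\
 \text{(c)}&\mathcal M_f,\ \text{any }H: & x_l=\sigma\hat Q(v_l), & a=1,\ |s|\le1;\\
 \text{(d)}&\mathcal M,\ \text{any }H: & x_l=\hat Q(v_l)/\hat Q'(0),\quad & 1/2\le a\le2,\ |s|\le1.
\end{array}
\]
In (d) we take $x_l=v_l$ if $\hat Q'(0)\le0$. We shall prove that the errors of $\hat\gamma$ are of order $r_n$, $r_n\log n$, $r_n\log n$ and $r_n\log^3n$ respectively. Procedure (d) needs no knowledge of $H$ beyond the bound $H<1-1/(2D+2)$.

\subsection{Extreme quantiles}\label{sec:quantiles}

The same rates govern extrapolation beyond the range of the data.

\begin{cor}\label{cor:quantile}
Let $0<p_n\le1/n$. In each model of Theorems \ref{thm:general} and \ref{thm:monotone}, the minimax rate for $\log F^\leftarrow(1-p_n)$ is $\psi_n\log(1/p_n)$, where $\psi_n$ is the minimax rate for $\gamma_F$. It is attained by $\hat c+\hat\gamma\log(1/p_n)$.
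\end{cor}

\section{Proofs}

The positive constants $c$ and $C$ may change from line to line, and inequalities are asserted for large $n$. All constants and all symbols $O_P$, $o_P$ are uniform over the model. We write $\tO(a_n)$ for $O_P(a_n\log^Cn)$ with some fixed $C$. The letter $X$ denotes a standard Gaussian variable, $\mu$ is its law, and $\bX=(X_1,\dots,X_n)$. For a polynomial $P$, $\|P\|$ is the Euclidean norm of its coefficients. The degrees of all polynomials are bounded independently of $n$.

\subsection{The Gaussian tail}

Let $\lambda=\Lambda'=\phi/\bar\Phi$ and
\[
 q(x)=\lambda'(x)/\lambda(x)=\lambda(x)-x=\E[X-x\mid X>x].
\]
The function $q$ is positive and decreasing on $\R$, and so $0<\lambda'\le1$. For $x>0$ a change of variables gives
\begin{equation}\label{eq:mills}
 \Lambda(x)=\frac{x^2}2+\log x+\log\sqrt{2\pi}+\varpi(x),\qquad \varpi(x)=-\log\int_0^\infty\e^{-v-v^2/(2x^2)}\dd v .
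\end{equation}
Since $\varpi$ is a smooth function of $x^{-2}\in[0,\infty)$, the expansions
\begin{equation}\label{eq:q}
 \varpi(x)=x^{-2}+O(x^{-4}),\qquad q(x)=x^{-1}-2x^{-3}+O(x^{-5}),\qquad x\to\infty,
\end{equation}
can be differentiated any number of times. Moreover, $\lambda(ax+s)/\lambda(x)=\exp\int_x^{ax+s}q$ and $|q'(y)|\le C(1+y)^{-2}$ for $y\ge0$. Hence, as $a\downarrow1$ and $s\downarrow0$, uniformly in $x\ge0$,
\begin{equation}\label{eq:ratio}
\begin{gathered}
 \frac{a\lambda(ax+s)}{\lambda(x)}=1+L(x)+O\big((a-1)^2+s^2\big),\\
 L(x)=(a-1)\{1+xq(x)\}+sq(x)=O(a-1+s).
\end{gathered}
\end{equation}

\subsubsection*{Heuristic}
The following explanation of Theorem \ref{thm:monotone} is not used in the proofs. Long memory hides a change $x\mapsto ax+s$ of the Gaussian sample when $s\lesssim\delta_n$ and $a-1\lesssim\delta_n^2$. By (\ref{eq:ratio}), this change multiplies the local tail index at the Gaussian level $x$ by about $1+L(x)$. The informative observations lie in a window of width $1/u$ around a level $u\asymp\sqrt{\log n}$, where the local index is known with precision $r_n$. If $L$ varies by less than $r_n$ on this window, the change cannot be told apart from a change of $\gamma_F$.

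A shift has $L(u)\approx s/u$ and variation $s/u^3$, which allows an error $r_nu^2$. A change of scale has $L(u)\approx2(a-1)$. Combined with the shift that makes $L'(u)=0$, it has variation of order $(a-1)/u^6$, which allows an error $r_nu^6$.

\subsection{Gaussian long memory sequences}

Let $\mathsf H_m$ be the Hermite polynomials with leading coefficient one. For $g\in L^2(\mu)$ define
\[
 \xi_m=\frac1{n\,m!}\sum_{i=1}^n\mathsf H_m(X_i),\qquad
 R_n(g)=\frac1n\sum_{i=1}^ng(X_i)-\E[g(X)]-\sum_{m=1}^M\xi_m\E[g(X)\mathsf H_m(X)].
\]
In particular $\xi_1=\bar X_n$. By the definition of $M$, we have $M(1-H)\le1/2<(M+1)(1-H)$.

\begin{lem}\label{lem:variance}
For $1\le m\le M$ and $g\in L^2(\mu)$,
\[
 \E[\xi_m^2]\le C(\delta_n^{2m}+n^{-1}\log n),\qquad \E[R_n(g)^2]\le Cn^{-1}\E[g^2(X)].
\]
\end{lem}

\begin{proof}
Let $f^{*m}$ be the $m$-fold convolution of $f$ on the circle, with respect to $\mathrm d\omega/2\pi$. Then
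\[
 V_m:=\sum_{i,j=1}^n\rho_{i-j}^m=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_{j=1}^n\e^{\ii j\omega}\Big|^2f^{*m}(\omega)\dd\omega .
\]
Since $f^{*m}\le K^mf_H^{*m}$, comparison with fractional Gaussian noise gives $V_m\le Cn\sum_{j=1}^nj^{m(2H-2)}$ for $m\le M$. This proves the first bound.

The $(M+1)$-th powers of the correlations of fractional Gaussian noise are summable, so $\|f^{*(M+1)}\|_\infty\le C$. Convolution with $f$ does not increase the supremum norm. Thus $V_m\le Cn$ for all $m>M$, and
\[
 \E[R_n(g)^2]=\frac1{n^2}\sum_{m>M}\frac{\E^2[g(X)\mathsf H_m(X)]}{m!}V_m\le\frac Cn\E[g^2(X)].\qedhere
\]
\end{proof}

We also note that if $0\le g\le1$ and $m\le M$, then splitting at $|X|=3\sqrt{\log n}$ gives
\begin{equation}\label{eq:coef}
 \E[g(X)|\mathsf H_m(X)|]\le C(\log n)^{m/2}\max(\E[g(X)],n^{-2}).
\end{equation}

\subsection{Decomposition of the Gaussian order statistics}

Let $\bar\Phi_n(x)=n^{-1}\sum_{i=1}^n1_{\{X_i>x\}}$ and $R_n(x)=R_n(1_{(x,\infty)})$. Then
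\[
 \bar\Phi_n=\Psi+R_n,\qquad \Psi(x)=\bar\Phi(x)+\phi(x)\sum_{m=1}^M\xi_m\mathsf H_{m-1}(x).
\]
Put $\vartheta=\max_{m\le M}|\xi_m|^{1/m}$. We first invert the long memory part $\Psi$.

\begin{lem}\label{lem:CF}
There is a random polynomial $Q(z)=z+\sum_{j=1}^MP_j(z)$, with $\deg P_j\le j-1$ and $\|P_j\|\le C\vartheta^j$, such that
\[
 |\Psi(Q(z))-\bar\Phi(z)|\le C\bar\Phi(|z|)\{\vartheta(1+|z|)\}^{M+1}\qquad\text{if }\vartheta(1+|z|)\le1 .
\]
Moreover $P_1=\xi_1$ and, if $M\ge2$, $P_2(z)=(\xi_2-\xi_1^2/2)z$.
\end{lem}

\begin{proof}
For complex $p$ and $\epsilon$, let
\[
 \Theta(p,\epsilon)=-\int_0^p\e^{-zv-v^2/2}\dd v+\e^{-zp-p^2/2}\sum_{m=1}^M\epsilon^m\xi_m\mathsf H_{m-1}(z+p).
\]
For real $p$ we have $\Psi(z+p)-\bar\Phi(z)=\phi(z)\Theta(p,1)$. The power series of $\Theta(p,\epsilon)+p$ contains only terms $\epsilon^mp^l$ with $m\ge1$ or $l\ge2$. The coefficient of such a term is $\xi_m$ times a fixed polynomial in $z$ of degree at most $m+l-1$, where $\xi_0=1$. The equation $\Theta=0$ therefore has a formal solution $p=\sum_{j\ge1}\epsilon^jP_j(z)$, computed recursively. The bounds on $\deg P_j$ and $\|P_j\|$ follow by induction, and the first two steps give $P_1$ and $P_2$.

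The entire function $\epsilon\mapsto\Theta(\sum_{j\le M}\epsilon^jP_j(z),\epsilon)$ has a zero of order at least $M+1$ at the origin. On the disc $|\epsilon|\vartheta(1+|z|)\le1$, the first argument of $\Theta$ is bounded by $C/(1+|z|)$, and hence so is the function. Apply Schwarz's lemma at $\epsilon=1$ and use $\phi(z)\asymp(1+|z|)\bar\Phi(|z|)$.
\end{proof}

By Lemma \ref{lem:variance} and a union bound, the event
\[
 \Omega_n=\Big\{\vartheta\le\delta_n\log n,\ \max_{0\le i\le n+1}|X_i|\le2\sqrt{\log n}\Big\}
\]
has probability tending to one. On $\Omega_n$, for $|z|\le\log n$,
\begin{equation}\label{eq:onOmega}
 |Q(z)-z|+|Q'(z)-1|\le\delta_n^{1/2},\qquad|\Psi(Q(z))-\bar\Phi(z)|\le n^{-1/2}\bar\Phi(|z|).
\end{equation}
The next lemma shows that the fluctuations of the order statistics around $Q(z_j)$ are of the i.i.d. order. Write $j^*=\min(j,n+1-j)$.

\begin{lem}\label{lem:order}
\begin{enumerate}[(i)]
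\item $\max_{1\le j\le n}\sqrt{j^*}\,|X_{j:n}-Q(z_j)|=\tO(1)$.
\item If $j=j_n$ is deterministic and $j^*\ge n^\nu$ for some $\nu>0$, then
\[
 (1+|z_j|)\sqrt{j^*}\,|X_{j:n}-Q(z_j)|=O_P(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We claim that for every interval $I$ with $\mu(I)\ge1/n$,
\begin{equation}\label{eq:osc}
 \E\Big[1_{\Omega_n}\sup_{x,y\in I}|R_n(x)-R_n(y)|^2\Big]\le C\mu(I)n^{-1}\log^2n .
\end{equation}
Cut $I$ into $\lceil n\mu(I)\rceil$ cells of equal measure. An initial segment of cells is a union of dyadic blocks, with at most one block at each of $O(\log n)$ scales. By Lemma \ref{lem:variance}, the second moments of the increments of $R_n$ over the blocks of one scale add up to at most $C\mu(I)/n$. The Cauchy--Schwarz inequality gives (\ref{eq:osc}) for the endpoints of the cells. Inside a cell, $\bar\Phi_n$ is monotone. Since $-\Psi'=\phi\,(1+\sum_m\xi_m\mathsf H_m)$, the variation of $\Psi$ on a cell is at most $2/n$ on $\Omega_n$, by (\ref{eq:coef}). This proves the claim.

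Apply (\ref{eq:osc}) to the left and right half-lines of measure $2^{-l}$, $1\le l\le\log_2n$. As $R_n(\pm\infty)=0$, we obtain
\begin{equation}\label{eq:weighted}
 \sup_{x\in\R}\frac{|R_n(x)|}{\sqrt{\bar\Phi(|x|)/n}+1/n}=\tO(1).
\end{equation}

We now work on $\Omega_n$. By (\ref{eq:onOmega}), there is a unique $\zeta_j\in[-\log n,\log n]$ with $Q(\zeta_j)=X_{j:n}$. It satisfies $\bar\Phi(|X_{j:n}|)\le2\bar\Phi(|\zeta_j|)$ and $|X_{j:n}-Q(z_j)|\le2|\zeta_j-z_j|$. Put $\Delta_j=|\Phi(\zeta_j)-\Phi(z_j)|$. Since $\bar\Phi_n(X_{j:n})=1-j/n$,
\begin{equation}\label{eq:Delta}
 \Delta_j\le|R_n(X_{j:n})|+n^{-1/2}\bar\Phi(|\zeta_j|)+1/n .
\end{equation}
We have $\bar\Phi(|\zeta_j|)\le j^*/n+\Delta_j$. Inserting (\ref{eq:weighted}) in (\ref{eq:Delta}) and solving the resulting quadratic inequality gives $\Delta_j\le B_n\sqrt{j^*}/n$ for all $j$, with $B_n=\tO(1)$. Moreover, because $\phi(x)\asymp(1+|x|)\bar\Phi(|x|)$,
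\begin{equation}\label{eq:invert}
 |\zeta_j-z_j|\le\frac{Cn\Delta_j}{(1+|z_j|)j^*}\qquad\text{if }\Delta_j\le\frac{j^*}{4n}.
\end{equation}
This gives (i) for $j^*\ge16B_n^2$. For the other indices use $|\zeta_j-z_j|\le C\sqrt{\log n}$.

For (ii), take $I=[z_j-n^{-c},z_j+n^{-c}]$ with $c>0$ small. By (i) and (\ref{eq:onOmega}), $X_{j:n}\in I$ with probability tending to one. Also $\mu(I)\ge1/n$ and $\mu(I)\log^2n=o(j^*/n)$. By (\ref{eq:osc}) and Lemma \ref{lem:variance},
\[
 R_n(X_{j:n})=R_n(z_j)+o_P(\sqrt{j^*}/n)=O_P(\sqrt{j^*}/n).
\]
Now (\ref{eq:Delta}) and (\ref{eq:invert}) give (ii).
\end{proof}

In the monotone model $F^\leftarrow$ is strictly increasing, so the $Y_i$ and the $X_i$ have the same ranks. These ranks determine $Q$ up to an affine map, to an accuracy sufficient for our purpose.

\begin{lem}\label{lem:ranks}
In $\mathcal M$, $\|\sigma\hat Q-(Q-Q(0))\|=\tO(n^{-1/2})$.
\end{lem}

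\begin{proof}
The bound $f\le Kf_H$ prevents the spectral mass from concentrating at zero, so $c\le\sigma\le2$.

\emph{Step 1: an identity with short memory errors.} Let $W_i=2X_i-X_{i-1}-X_{i+1}$, so that $\E[W_iX_i]=\sigma^2$. For a fixed polynomial $g$ put $U_i=W_ig(X_i)-\sigma^2g'(X_i)$. Two Gaussian integrations by parts give
\[
 \E[U_iU_j]=\E[W_iW_j]\,\E[g(X_i)g(X_j)]+\E[W_iX_j]\,\E[W_jX_i]\,\E[g'(X_i)g'(X_j)].
\]
The spectral density $|1-\e^{\ii\omega}|^4f(\omega)$ of $\{W_i\}$ is bounded. Hence the covariance matrix of $(W_1,\dots,W_n)$ has bounded operator norm, and the sum of the first terms over $i,j\le n$ is at most $Cn\E[g^2(X)]$. The numbers $\E[W_0X_j]$ are the Fourier coefficients of the bounded function $|1-\e^{\ii\omega}|^2f(\omega)$, so they are square summable. The sum of the second terms is thus at most $Cn\E[g'(X)^2]$.

Write $\nabla y_i=y_{i+1}-y_i$. Summation by parts, whose boundary terms are $O_P(1/n)$, yields
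\begin{equation}\label{eq:stein}
 \frac1n\sum_{i=1}^{n-1}\nabla X_i\,\nabla g(X_i)-\frac{\sigma^2}n\sum_{i=1}^ng'(X_i)=O_P(n^{-1/2}).
\end{equation}
By linearity this holds uniformly over polynomials $g$ of bounded degree and norm. In particular $g$ may be random.

\emph{Step 2: the gradient of $J$.} Work on $\Omega_n$. By (\ref{eq:onOmega}), $Q^*=(Q-Q(0))/\sigma$ is in the domain of $J$. Let $\varphi$ be a polynomial of degree at most $D$ with $\varphi(0)=0$ and $\|\varphi\|=1$. The derivative of $J$ at $Q^*$ in the direction $\varphi$ is $\sigma^{-1}$ times
\begin{equation}\label{eq:gradient}
 \frac1n\sum_{i=1}^{n-1}\nabla Q(N_i)\,\nabla\varphi(N_i)-\frac{\sigma^2}n\sum_{i=1}^n\frac{\varphi'(N_i)}{Q'(N_i)} .
\end{equation}
Write $Q=\mathrm{id}+P$, and define $\tilde Q_0=\mathrm{id}$ and $\tilde Q_{l+1}=\mathrm{id}-P\circ\tilde Q_l$. Then $\tilde Q_{l+1}\circ Q-\mathrm{id}=P-P\circ\tilde Q_l\circ Q$. Since $\|P\|\le C\vartheta$, induction gives $\|\tilde Q_M\circ Q-\mathrm{id}\|\le C\vartheta^{M+1}\le n^{-1/2}$. The polynomial $g=\varphi\circ\tilde Q_M$ therefore has bounded degree and norm, and $\|g\circ Q-\varphi\|\le Cn^{-1/2}$.

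All of $|N_i|$, $|Q(N_i)|$ and $|X_i|$ are $O(\sqrt{\log n})$. In (\ref{eq:gradient}) we may thus replace $\varphi(N_i)$ by $g(Q(N_i))$, and $\varphi'(N_i)/Q'(N_i)$ by $g'(Q(N_i))$, with an error $\tO(n^{-1/2})$. By Lemma \ref{lem:order}(i),
\[
 \frac1n\sum_{i=1}^n|Q(N_i)-X_i|=\frac1n\sum_{j=1}^n|Q(z_j)-X_{j:n}|=\tO(n^{-1/2}).
\]
So we may then replace $Q(N_i)$ by $X_i$, with an error of the same type. The result is the left side of (\ref{eq:stein}). Hence (\ref{eq:gradient}) is $\tO(n^{-1/2})$, uniformly in $\varphi$.

\emph{Step 3: convexity.} At a point of the domain within distance one of $Q^*$, the second derivative of $J$ in the direction $\varphi$ is at least
\[
 \frac cn\sum_{j:|z_j|\le1}\varphi'(z_j)^2\ge c',
\]
because of the logarithmic term in (\ref{eq:J}). Take for $\varphi$ the direction of $\hat Q-Q^*$. The derivative of $t\mapsto J(Q^*+t\varphi)$ is increasing and vanishes at $t=\|\hat Q-Q^*\|$. By Step 2, $c'\min(1,\|\hat Q-Q^*\|)=\tO(n^{-1/2})$.
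\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:general} and \ref{thm:monotone}}

In each case we prove that
\begin{equation}\label{eq:upper}
 |\hat\gamma-\gamma_F|+\frac{|\hat c-c_F|}{\log n}=O_P(\psi_n).
\end{equation}

\subsubsection{The general model}

The variables $E_i=-\log(1-F(Y_i))$ are standard exponential, and $\log Y_i=h_F(E_i)$ almost surely. Let $g_t(x)=\pr(E_1>t\mid X_1=x)$, so that $\E[g_t(X)]=\e^{-t}$. Conditioning on the Gaussian sequence as in \cite{KS}, write
\[
 \frac1n\sum_{i=1}^n1_{\{E_i>t\}}-\e^{-t}=\frac1n\sum_{i=1}^n\{1_{\{E_i>t\}}-g_t(X_i)\}+R_n(g_t)+\sum_{m=1}^M\xi_m\E[g_t(X)\mathsf H_m(X)].
\]
The first two terms have second moments at most $C\e^{-t}/n$. By (\ref{eq:coef}) and Lemma \ref{lem:variance}, the third has $L^2$ norm at most $C\e^{-t}\delta_n\sqrt{\log n}$ for $t\le2\log n$. Therefore
\[
 \Big\|\frac1{n\e^{-t}}\sum_{i=1}^n1_{\{E_i>t\}}-1\Big\|_{L^2}\le Cd_n,\qquad0<t\le t_2+1 .
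\]
Apply Chebyshev's inequality at $t_l\pm Bd_n$ with $B$ large, for $l=1,2$. Since $n\e^{-t_l}\ge d_n^{-2}$, rounding is negligible, and the $\lceil n\e^{-t_l}\rceil$-th largest $E_i$ equals $t_l+O_P(d_n)$. By (SO) and (\ref{eq:levels}),
\[
 \hat h(t_l)=c_F+\gamma_Ft_l+O_P(d_n),\qquad l=1,2 .
\]
As $\psi_n\asymp d_n/(t_2-t_1)$ and $t_2\le\log n$, this gives (\ref{eq:upper}).

\subsubsection{The monotone model}

The following deterministic lemma is the source of the logarithmic factors.

\begin{lem}\label{lem:stable}
Let $u=y_1>y_2>y_3>y_4$ with $c/u\le y_l-y_{l+1}\le1$. Let $\gamma,\gamma'\in\Gamma$, $a\in[1/4,4]$, $|s|\le5$ and $d\in\R$, and assume that
\[
 |d+\gamma'\Lambda(ay_l+s)-\gamma\Lambda(y_l)|\le r,\qquad l=1,\dots,4 .
\]
Then, for large $u$, $|\gamma'-\gamma|+|d|/u^2\le Cru^6$. If $a=1$, the bound improves to $Cru^2$.
\end{lem}

\begin{proof}
Put $A_2=\gamma'a^2-\gamma$, $A_1=\gamma'as$ and $A_0=\gamma'-\gamma$. Then $|s|\le C|A_1|$ and $|a-1|\le C(|A_2|+|A_0|)$. By (\ref{eq:mills}), the function $g(x)=\gamma'\Lambda(ax+s)-\gamma\Lambda(x)$ equals, up to a constant,
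\[
 \tfrac12A_2x^2+A_1x+A_0\{\log x+\varpi(x)\}+\gamma'\Big\{\log\Big(1+\frac s{ax}\Big)+\varpi(ax+s)-\varpi(x)\Big\}.
\]
On $[y_4,y_1]$, the $j$-th derivative of the last term is $O(|A_1|u^{-j-1}+(|A_2|+|A_0|)u^{-j-2})$ for $j=1,2,3$. The $j$-th derivative of $\log x+\varpi(x)$ is of exact order $u^{-j}$.

By the mean value theorem for divided differences, for each $j=1,2,3$ there is a point of $[y_4,y_1]$ at which $|g^{(j)}|\le Cru^j$. For large $u$ these three inequalities give, in turn,
\begin{align*}
 |A_1|&\le C(ru+u|A_2|+|A_0|/u),\\
 |A_2|&\le C(ru^2+|A_0|/u^2+|A_1|/u^3),\\
 |A_0|&\le C(ru^6+|A_1|/u+|A_2|/u^2).
\end{align*}
The first two imply
\[
 |A_2|\le C(ru^2+|A_0|/u^2),\qquad|A_1|\le C(ru^3+|A_0|/u).
\]
Inserting these in the third gives $|A_0|\le Cru^6$. If $a=1$, then $A_2=A_0$, and the bound on $A_2$ gives $|A_0|\le Cru^2$. Finally,
\[
 |d|\le r+|g(u)|\le r+C\{u^2(|A_2|+|A_0|)+u|A_1|\}.\qedhere
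\]
\end{proof}

Let $k$ and $v_l$ be as in Section \ref{sec:estimators}, and put $u=v_1\asymp\sqrt{\log n}$. We have $\Lambda(v_l)=\log\{(n+1)/(lk)\}$, so $v_l-v_{l+1}\asymp1/u$. Also $k^{-1/2}\asymp(k/n)^\beta\asymp r_n$. From (\ref{eq:monotone}), (SO), (\ref{eq:onOmega}) and Lemma \ref{lem:order}(ii),
\begin{equation}\label{eq:four}
 \log Y_{n+1-lk:n}=c_F+\gamma_F\Lambda(Q(v_l))+O_P(r_n),\qquad l=1,\dots,4 .
\end{equation}
We claim that for each procedure there are random $a_0=1+o_P(1)$ and $s_0=o_P(1)$, with $a_0=1$ except in (d), such that
\begin{equation}\label{eq:affine}
 Q(v_l)=a_0x_l+s_0+O_P(r_n/u),\qquad l=1,\dots,4 .
\end{equation}
In (a) and (b) we have $\delta_n^2\le r_n$. Lemmas \ref{lem:variance} and \ref{lem:CF} give, uniformly on $[v_4,v_1]$,
\[
 Q'-1=O_P\big(\delta_n^2+\sqrt{n^{-1}\log n}\big)+\tO(\delta_n^3)=O_P(r_n),
\]
because $b<1/2$. So (\ref{eq:affine}) holds with $s_0=Q(v_1)-v_1=\xi_1+\tO(\delta_n^2)$. In (c) and (d), it follows from Lemma \ref{lem:ranks} and $b<1/2$, with $s_0=Q(0)$ and, in (d), $a_0=\sigma\hat Q'(0)$.

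In case (a), $s_0=O_P(\delta_n)=O_P(r_n)$. Since $\lambda=u+O(1)$ on $[u-1,u+1]$, (\ref{eq:four}) becomes
\[
 \log Y_{n+1-lk:n}=(c_F+\gamma_Fs_0u)+\gamma_F\Lambda(v_l)+O_P(r_n).
\]
As $\Lambda(v_1)-\Lambda(v_2)=\log2$, the fitted line satisfies (\ref{eq:upper}) with $\psi_n=r_n$.

In the other cases, $(a_0,s_0)$ is admissible with probability tending to one. By (\ref{eq:four}) and (\ref{eq:affine}), the criterion (\ref{eq:fit}) is $O_P(r_n)$ at $(c_F,\gamma_F,a_0,s_0)$, and hence also at its minimiser. Put
\[
 y_l=a_0x_l+s_0=v_l+o_P(1/u),\qquad a=\hat a/a_0,\qquad s=\hat s-as_0 .
\]
Then $\hat ax_l+\hat s=ay_l+s$, and Lemma \ref{lem:stable} applies with $d=\hat c-c_F$ and $r=O_P(r_n)$. It gives (\ref{eq:upper}) with $\psi_n=r_n\log n$ in (b) and (c), and with $\psi_n=r_n\log^3n$ in (d).

\subsection{Two bounds in total variation}

Let $\Sigma$ be the covariance matrix of $\bX$. We write $\TV$ for the total variation distance between the laws of two vectors. Scalar functions and shifts act on vectors coordinatewise. By Pinsker's inequality, $\TV^2$ is at most half the Kullback--Leibler divergence.

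The first lemma says that small and slowly changing perturbations cannot be detected. For constant perturbations it reflects the known order of the variance of the best linear estimator of the mean \cite{Ad}.

\begin{lem}\label{lem:slow}
Assume (LM). Let $\{V_j,\ j\in\mathbb Z\}$ be independent of $\bX$, with $\E[V_j^2]\le v$ and $\E[(V_{j+1}-V_j)^2]\le v/n^2$ for all $j$. Let $\mathbf V=(V_1,\dots,V_n)$. Then $\TV^2(\bX+\mathbf V,\bX)\le Cv/\delta_n^2$.
\end{lem}

\begin{proof}
By convexity, the divergence is at most $\frac12\E[\mathbf V^\top\Sigma^{-1}\mathbf V]$. Let $\chi$ be a Lipschitz function equal to one on $[0,1]$ and to zero outside $[-1,2]$. Put $\hat V(\omega)=\sum_j\chi(j/n)V_j\e^{\ii j\omega}$. For $y\in\R^n$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
 (y^\top\mathbf V)^2\le y^\top\Sigma y\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat V|^2}f .
\]
Taking $y=\Sigma^{-1}\mathbf V$, we get $\mathbf V^\top\Sigma^{-1}\mathbf V\le(2\pi)^{-1}\int|\hat V|^2/f$. Now
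\[
 1/f(\omega)\le C|\omega|^{2H-1}\le Cn^{1-2H}(1+n^2|1-\e^{\ii\omega}|^2).
\]
By Parseval's identity and the assumptions, $\E\int(1+n^2|1-\e^{\ii\omega}|^2)|\hat V|^2\le Cnv$. The result follows.
\end{proof}

The second lemma bounds the cost of changing the tail index above a level $u$. Given $a\ge1$ and $s,\eta\ge0$, define an increasing bijection $\tau$ of $\R$ by $\tau(x)=x$ for $x\le u$ and
\begin{equation}\label{eq:tau}
 \Lambda(a\tau(x)+s)=\Lambda(au+s)+(1+\eta)\{\Lambda(x)-\Lambda(u)\},\qquad x>u .
\end{equation}
Put also
\[
 \mathcal E(x)=\frac{a\lambda(ax+s)}{\lambda(x)}-1-\eta .
\]

\begin{lem}\label{lem:paste}
Assume (LM). Let $u\to\infty$, $a\to1$, $s\to0$ and $\eta\to0$. If
\[
 |\mathcal E(x)|\le\varrho\{1+\Lambda(x)-\Lambda(u)\}^2\qquad\text{for all }x\ge u,
\]
then $\TV^2(\tau(\bX),\bX)\le Cn\bar\Phi(u)\varrho^2$.
\end{lem}

\begin{proof}
Let $w(x)=\tau(x)-x$. By (\ref{eq:ratio}), $\sup_{x\ge0}|\mathcal E(x)|\to0$. For $x>u$, (\ref{eq:tau}) reads
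\[
 \Lambda(a\tau(x)+s)-\Lambda(ax+s)=-\int_u^x\mathcal E\lambda .
\]
Since $\lambda(y)\ge y$, the left side is at least $x|w(x)|/2$ in absolute value. Hence $\sup_{x>u}|w(x)|/x\to0$ and $|w(x)|\le\varrho\{1+\Lambda(x)-\Lambda(u)\}^3$. Differentiating (\ref{eq:tau}),
\[
 \tau'(x)=\frac{1+\eta}{1+\eta+\mathcal E(x)}\cdot\frac{\lambda(ax+s)}{\lambda(a\tau(x)+s)} .
\]
As $\lambda(y)\sim y$ and $\log\lambda$ is Lipschitz on $[0,\infty)$, we get $\sup|w'|\to0$ and $|w'|\le C(|\mathcal E|+|w|)$ on $(u,\infty)$. Given $X>u$, the variable $\Lambda(X)-\Lambda(u)$ is standard exponential. Therefore
\begin{equation}\label{eq:w}
 \E[w^2(X)+w'(X)^2]\le C\bar\Phi(u)\varrho^2 .
\end{equation}
We compute the divergence of $\tau(\bX)$ from $\bX$ by a change of variables, as in \cite{Ta}. It equals
\[
 \E[\bX^\top\Sigma^{-1}w(\bX)]+\tfrac12\E[w(\bX)^\top\Sigma^{-1}w(\bX)]-n\E[\log(1+w'(X))].
\]
By Gaussian integration by parts, the first term is $n\E[w'(X)]$. The first and third terms together are thus at most $n\E[w'(X)^2]$. Since $f$ is bounded below, $\Sigma^{-1}$ has bounded operator norm, and the second term is at most $Cn\E[w^2(X)]$. Now apply (\ref{eq:w}).
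\end{proof}

\subsection{Lower bounds in Theorems \ref{thm:general} and \ref{thm:monotone}}\label{sec:lower}

Let $\gamma$ be the midpoint of $\Gamma$ and let $\varepsilon\in(0,1)$ be small and fixed. The constants below do not depend on $\varepsilon$. We construct two laws in the model, with indices $\gamma$ and $\gamma(1+\eta)$, where $\eta\asymp\varepsilon\psi_n$, such that the total variation distance between the two samples is at most $C\varepsilon+o(1)$. If this distance is at most $1/3$, every estimator has an error of at least $\gamma\eta/2$ with probability at least $1/3$ under one of the two laws. This proves the lower bound.

The first law always has $h_F(t)=\gamma t$. We denote by $h_1$ the function $h_F$ of the second law.

\subsubsection{The monotone model}

Let $t_0=(\log n)/(2\beta+1)$ and $u=\Lambda^{-1}(t_0)$. Then $\e^{-\beta t_0}=r_n$, $n\bar\Phi(u)=r_n^{-2}$ and $u^2\asymp\log n$. With $L$ as in (\ref{eq:ratio}), choose the parameters as follows.
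\begin{enumerate}[{Case} 1.]
\item For any $H$, take $a=1$, $s=0$ and $\eta=\varepsilon r_n$.
\item For $H>H_1$, take $a=1$, $s=\varepsilon r_nu^3$ and $\eta=L(u)\sim\varepsilon r_nu^2$.
\item For $H>H_2$, take $a=1+\varepsilon r_nu^6$, choose $s$ so that $L'(u)=0$, and take $\eta=L(u)$.
\end{enumerate}
In Case 3, (\ref{eq:q}) gives $(xq)'(u)\sim4u^{-3}$ and $q'(u)\sim-u^{-2}$. Hence $s\sim4(a-1)/u>0$ and $\eta\sim2\varepsilon r_nu^6$.

On $[u/2,\infty)$, (\ref{eq:q}) gives $|L'|\le Csu^{-2}=C\varepsilon r_nu$ in Case 2, and $|L''|\le C(a-1)u^{-4}=C\varepsilon r_nu^2$ in Case 3. On the same half-line, $u|x-u|\le2|\Lambda(x)-t_0|$. The remainder in (\ref{eq:ratio}) is $o(r_n)$. In all three cases we obtain
\begin{equation}\label{eq:Ebound}
 |\mathcal E(x)|\le\begin{cases}C\varepsilon r_n(1+|\Lambda(x)-t_0|)^2,&x\ge u/2,\\ C\varepsilon r_nu^6,&x\ge0 .\end{cases}
\end{equation}

In Cases 1 and 2, let $\{X_i\}$ have any spectral density $f$ allowed by (LM), and put $V_i=0$. In Case 3, take $f=f_H$. Let $\{V_i\}$ be an independent centered stationary Gaussian sequence with spectral density $\kappa_nf_H(\omega)1_{\{|\omega|\le1/n\}}$, where $\kappa_n$ is determined by $\E[V_0^2]=a^2-1$. Then $\kappa_n\asymp(a-1)/\delta_n^2\to0$, because $H>H_2$.

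In every case put $X_i'=(X_i+V_i)/a$. This sequence has unit variance and satisfies (LM). Indeed, in Case 3 the ratio of its spectral density to $f_H$ tends to one uniformly. The two laws are those of
\[
 \log Y_i=\gamma\Lambda(X_i)\qquad\text{and}\qquad\log Y_i'=\gamma\Lambda(a\tau(X_i')+s).
\]

We check (SO) for the second law. Its marginal distribution is continuous, and by (\ref{eq:tau}), $h_1$ is affine with slope $\gamma(1+\eta)$ on $[t_0,\infty)$. For $1\le t<t_0$ and $x=\Lambda^{-1}(t)\ge0$,
\[
 h_1'(t)-\gamma(1+\eta)=\gamma\mathcal E(x).
\]
If $x\ge u/2$, then (\ref{eq:Ebound}) gives $|\mathcal E(x)|\le C\varepsilon\e^{-\beta t_0}(1+t_0-t)^2\le C\varepsilon\e^{-\beta t}$. If $x<u/2$, then $t\le t_0/2$ and $|\mathcal E(x)|\le\varepsilon r_n^{1/2}\le\varepsilon\e^{-\beta t}$. Integrating from $t$ to $t_0$ proves (SO) for small $\varepsilon$.

Finally, $aX_i'+s=X_i+V_i+s$. The sequence $\{V_i+s\}$ satisfies the assumptions of Lemma \ref{lem:slow} with $v=a^2-1+s^2$, which is $o(\delta_n^2)$ in each case. By Lemmas \ref{lem:slow} and \ref{lem:paste} and (\ref{eq:Ebound}), the distance between the two samples is at most
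\[
 \TV(\tau(\bX'),\bX')+\TV(\bX+\mathbf V+s,\bX)\le C\varepsilon+o(1).
\]
In Cases 1 and 2 both laws lie in $\mathcal M_f$. This completes the proof of Theorem \ref{thm:monotone}.\qed

\subsubsection{The general model}

For $H<H_1$, Case 1 above applies. Let $H\ge H_1$, so that $d_n=\delta_n\sqrt{\log n}$. We shall rearrange the Pareto quantiles along the Gaussian axis, so that a shift of $X$ changes the slope of $h_F$ by an essentially constant amount on the whole of $[t_1,t_2]$.

By (\ref{eq:levels}), $t_1\sim\beta^{-1}(1-H)\log n$, $t_2\sim(2H-1)\log n$ and $t_2-t_1\to\infty$. Put
\[
 \bar x=\Lambda^{-1}(t_2),\qquad\kappa=\frac{\bar x}{t_2-t_1},\qquad s=\varepsilon\delta_n,\qquad1+\eta=\frac1{1-s\kappa}.
\]
Then $\bar x^2\sim2t_2$, $\kappa\bar x\ge1$, $\kappa=o(\bar x)$ and $\eta\asymp\varepsilon\psi_n$.

\emph{Step 1: the rearrangement.} Define $x^*$ by
\begin{equation}\label{eq:xstar}
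 \frac{\e^{sx^*}}{1-s\kappa}=\E[\e^{sX}\mid X>\bar x].
\end{equation}
Since $\lambda\ge\bar x$ on $[\bar x,\infty)$, the right side lies between $\e^{s\bar x}$ and $\e^{s\bar x}/(1-s/\bar x)$. Hence $\bar x-2\kappa\le x^*\le\bar x$. Let $m(t)=x^*-\kappa(t_2-t)$. We claim that
\begin{equation}\label{eq:room}
 \kappa\phi(m(t))\ge\e^{-t},\qquad t_1\le t\le t_2 .
\end{equation}
The function $t+\log\phi(m(t))$ is concave, so it suffices to check the endpoints. At $t_2$ we have $\kappa\phi(x^*)\ge\kappa\phi(\bar x)\ge\kappa\bar x\e^{-t_2}\ge\e^{-t_2}$. At $t_1$ we have $|m(t_1)|\le2\kappa=o(\sqrt{\log n})$, so the left side of (\ref{eq:room}) is $n^{o(1)}$, while $\e^{-t_1}\le n^{-c}$.

Partition $(t_1,t_2]$ into finitely many intervals $I$ of length at most $n^{-\beta}$. By (\ref{eq:room}), each $m(I)$ contains an interval $\tilde I$ with $\mu(\tilde I)=\int_I\e^{-t}\dd t$. The intervals $\tilde I$ are disjoint and lie in $(-\infty,\bar x]$. Define $\Xi:\R\to(0,\infty)$ as follows. On $(\bar x,\infty)$, let $\Xi=\Lambda$. Let $\Xi$ send each $\tilde I$ to $I$, and the rest of $(-\infty,\bar x]$ to $(0,t_1]$, in each case by the increasing map which carries $\mu$ to the measure $\e^{-t}\dd t$. Then $\Xi(X)$ is standard exponential, and
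\begin{equation}\label{eq:close}
 |X-m(\Xi(X))|\le\kappa n^{-\beta}\qquad\text{almost surely on }\{t_1<\Xi(X)\le t_2\}.
\end{equation}

\emph{Step 2: the effect of a shift.} Define
\begin{align*}
 \ell(t)&=-\log\pr(\Xi(X+s)>t)=-\log\E\big[\e^{sX-s^2/2}1_{\{\Xi(X)>t\}}\big],\\
 \ell_0(t)&=-\log\int_t^\infty\e^{sm(v)-s^2/2-v}\dd v=t-sm(t)+s^2/2+\log(1-s\kappa).
\end{align*}
The function $\ell$ is an increasing bijection of $(0,\infty)$, and $\ell_0$ is affine with slope $1-s\kappa$. By (\ref{eq:xstar}), $\ell(t_2)=\ell_0(t_2)$. Together with (\ref{eq:close}), this gives $|\ell-\ell_0|\le s\kappa n^{-\beta}\le\varepsilon\e^{-\beta t_2}$ on $[t_1,t_2]$.

Among sets of given $\mu$-measure, the probability of containing $X+s$ is largest and smallest for half-lines. Thus $\Lambda(x-s)\le\ell(\Lambda(x))\le\Lambda(x+s)$, and so $|\ell(t)-t|\le C\varepsilon d_n$ for $t\le t_2$. For $t\le t_1$, the explicit formula gives $|\ell_0(t)-t|\le C\varepsilon d_n(1+t_1-t)$. Since $d_n=\e^{-\beta t_1}$, we conclude that
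\begin{equation}\label{eq:ell}
 |\ell(t)-\ell_0(t)|\le C\varepsilon\e^{-\beta\ell(t)},\qquad0<t\le t_2 .
\end{equation}

\emph{Step 3: the two laws.} Let $\tau$ be given by (\ref{eq:tau}) with $a=1$ and $u=\bar x-s$. For any $f$ allowed by (LM), consider
\[
 \log Y_i=\gamma\,\Xi(X_i)\qquad\text{and}\qquad\log Y_i'=\gamma\,\Xi(\tau(X_i)+s).
\]
If $X_i\le u$, then $\log Y_i'=\gamma\,\Xi(X_i+s)\le\gamma t_2$. If $X_i>u$, then $\log Y_i'=\gamma t_2+\gamma(1+\eta)\{\Lambda(X_i)-\Lambda(u)\}$. Also $\Lambda(u)=\ell(t_2)=\ell_0(t_2)$. It follows that $Y_i'$ has a continuous distribution, with
\[
 h_1(\ell(t))=\gamma t\quad\text{for }t\le t_2,\qquad h_1=\gamma\ell_0^{-1}\quad\text{on }[\ell(t_2),\infty).
\]
The function $\gamma\ell_0^{-1}$ is affine with slope $\gamma(1+\eta)$. By (\ref{eq:ell}), $|h_1(v)-\gamma\ell_0^{-1}(v)|\le C\varepsilon\e^{-\beta v}$ for all $v>0$. So (SO) holds for small $\varepsilon$.

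By (\ref{eq:ratio}), $|\mathcal E|\le C(s+\eta)\le C\varepsilon d_n$ on $[u,\infty)$. Moreover $n\bar\Phi(u)\le Cn\e^{-t_2}=Cd_n^{-2}$. By Lemmas \ref{lem:slow} and \ref{lem:paste}, the distance between the two samples is at most
\[
 \TV(\tau(\bX),\bX)+\TV(\bX+s,\bX)\le C\varepsilon .
\]
Both sequences are subordinated and their laws lie in $\mathcal G_f$. This completes the proof of Theorem \ref{thm:general}.\qed

\subsection{Proof of Corollary \ref{cor:quantile}}

Let $t=\log(1/p_n)\ge\log n$. The parameter is $h_F(t)$. By (\ref{eq:upper}) and (SO),
\[
 \hat c+\hat\gamma t-h_F(t)=O_P(\psi_n\log n+\psi_nt+n^{-\beta})=O_P(\psi_nt).
\]
In each construction of Section \ref{sec:lower}, $\Lambda(u)\le(1-c)\log n$. The two values of the parameter therefore differ by
\[
 h_1(t)-\gamma t=\gamma\{\Lambda(au+s)-\Lambda(u)\}+\gamma\eta\{t-\Lambda(u)\}\ge c\gamma\eta t .
\]
The same two-point argument gives the lower bound.\qed

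\subsection{Proof of Proposition \ref{prop:hill}}

Write $\gamma=\gamma_F$ and $S_i=\log(Y_{n+1-i:n}/Y_{n-k:n})$. The Hill estimator is the average of $S_1,\dots,S_k$, and
\[
 \hat T_n(y):=\hat e_n^*(y)+T(y)=k^{-1}\#\{i\le k:S_i>\log(1+y)\}.
\]

(i) Let $s=\varepsilon\delta_n$, with $\varepsilon$ so small that $\TV(\bX+s,\bX)\le1/10$. This is possible by Lemma \ref{lem:slow}. Put $\eta=s\,q(3\sqrt{\log n})\asymp\delta_n/\sqrt{\log n}$. As $q$ is decreasing, $\lambda(x+s)\ge(1+\eta)\lambda(x)$ for all $x\le2\sqrt{\log n}$. On $\Omega_n$, replacing $\bX$ by $\bX+s$ therefore multiplies every $S_i$, $i\le k$, by at least $1+\eta$.

Let $B\subset\R^n$ be the set of Gaussian samples for which $|\hat\gamma_k^{\rm Hill}/\gamma-1|\le\eta/3$. On $\Omega_n$, the vectors $\bX$ and $\bX+s$ cannot both belong to $B$. Hence
\[
 2\pr(\bX\in B)-1/10\le\pr(\bX\in B)+\pr(\bX+s\in B)\le1+o(1),
\]
which proves the first claim.

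For the second, let $(1+y')^{1+\eta}=2$, so that $T(y')-T(1)\ge c\eta$. On $\Omega_n$, the value of $\hat T_n(1)$ computed from $\bX+s$ is at least the value of $\hat T_n(y')$ computed from $\bX$. The same argument applies with $B=\{\sup_{0\le y\le1}|\hat e_n^*(y)|\le c\eta/3\}$.

(ii) Let $u=z_{n-k}\sim\sqrt{2\log(n/k)}$. By Lemmas \ref{lem:CF} and \ref{lem:order}(i), uniformly in $i\le k+1$,
\[
 \Lambda(X_{n+1-i:n})=\log\frac{n+1}i+\bar X_n\lambda(z_{n+1-i})+\tO(i^{-1/2}+\delta_n^2).
\]
Since $\lambda'=q\Lambda'$, the mean value theorem and (SO) give points $u_i\in[u,z_{n+1-i}]$ such that
\begin{equation}\label{eq:Si}
 S_i=\gamma\{1+\bar X_nq(u_i)\}\log\frac{k+1}i+\tO\big(i^{-1/2}+\delta_n^2+(k/n)^\beta\big).
\end{equation}
The numbers $uq(u_i)$ are bounded, and they tend to one uniformly over $i\ge\varepsilon k$, for every $\varepsilon>0$. By the condition on $\nu$, $k^{-1/2}+\delta_n^2+(k/n)^\beta=O(n^{-c}\delta_n)$. Averaging (\ref{eq:Si}) over $i\le k$ gives the expansion of the Hill estimator.

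Now let $y$ range over a compact set and put $i=k\hat T_n(y)$. By (\ref{eq:Si}), for some $\varepsilon>0$ we have $i\ge\varepsilon k$ for all such $y$, with probability tending to one. Since $S_{i+1}\le\log(1+y)<S_i$, (\ref{eq:Si}) yields
\[
 \log T(y)=(1+\bar X_n/u)\log\hat T_n(y)+o_P(\delta_n/u),
\]
uniformly in $y$. Solving for $\hat T_n(y)$ completes the proof.\qed

\end{document}
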